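\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\f}{\mathbf{f}}
\allowdisplaybreaks[4]

\title{On the Asymptotic Upload--Download Tradeoff of Privacy-preserving Data Collection and Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ users who upload their data to $N$ servers, any $E$ of which must learn nothing. A data collector then obtains a linear combination of the data in one round, hiding its coefficients from any $T$ servers. Let $\alpha$ and $\beta$ be the normalized upload and download costs. For $N>E+T$ and $K\to\infty$, we prove that every scheme, linear or not, satisfies $1/\alpha+1/\beta\le (N-E-T+1)/N$. The bound also holds for the storage and download costs of private information retrieval with arbitrary, jointly encoded storage. For $T=1$ and $N-E\ge5$, we attain it for every $\alpha$ between $\frac N2\big(1\pm\sqrt{1-4/(N-E)}\big)$ and at infinitely many points outside this interval. For $T=1$ and all $N-E\ge2$, we find the entire region of linear schemes, and show that it is within a factor $1.03$ of the region of all schemes.
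\end{abstract}
\begin{IEEEkeywords}
epidemiological data collection, private information retrieval, storage--download tradeoff, asymptotic capacity
\end{IEEEkeywords}

\section{Introduction}
Epidemiological studies need statistics of data held by many people, who do not want their records disclosed. Cheng, Liu and Kang \cite{CLK} modeled this task with a layer of $N$ untrusted servers between the users and a data collector. Using cross subspace alignment \cite{JSJ}, they found that the asymptotic download rate is $(N-E-1)/N$ when $E<N-1$ servers may pool their contents. In their scheme, every user sends $N$ times its data. With many users, this upload is almost all of the traffic, and the servers must also store it. It is therefore natural to ask how far the upload can be reduced, and at what price in download.

When the collector wants a single message, this is the storage--download tradeoff of private information retrieval (PIR). Chan, Ho and Yamamoto \cite{CHY} derived a tradeoff within a class of linear schemes. The optimal download is known for separately MDS-coded messages \cite{BU} and for uncoded storage \cite{AKT}, and combining the two gives further points \cite{BAU}. Jia and Jafar \cite{JJ} extended the MDS schemes to secure storage and colluding servers, and asymmetric security is considered in \cite{NU}. Much less is known when the storage code is unrestricted. For small $K$, both nonlinear codes \cite{SJ} and joint encoding of the messages \cite{ST} give strict gains. Tian \cite{Tian} proved general bounds aimed at the two ends of the tradeoff, and Guo, Zhou and Tian \cite{GZT} approximated it within a factor of two.

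In this paper, we prove a converse for all storage codes as $K\to\infty$, and we construct codes that meet it along a whole arc when $N-E\ge5$ and the servers do not share their queries. The converse splits an arbitrary storage code into layers according to their redundancy. A layer with redundancy $\lambda$ costs $\lambda$ uploaded symbols per data symbol, and at least $\lambda/(\lambda-1)$ downloaded symbols per retrieved symbol. The codes replace the evaluation points of an MDS code by subspaces in general position.

Several of our tools come from elsewhere. Redundancy is measured by an entropic Brascamp--Lieb, or hypercontractivity, constant \cite{CC,BG}, and the layers imitate the Harder--Narasimhan filtration \cite{HN}. The random sampling of answers is in the spirit of Katz and Trevisan \cite{KT}. The construction uses semistability \cite{King}, reflection functors \cite{BGP} and noncommutative rank \cite{IQS,DM}. For scalar codes, a condition equivalent to semistability appears in the PIR work of Kumar et al.\ \cite{KLRG}.

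\section{System Model}
We use the model of \cite{CLK}, but we also count the upload and allow $T\ge1$ servers to share their queries. The setting of \cite{CLK} is $T=1$. Throughout, $E\ge0$ and
\begin{align}
M:=N-E-T+1\ge2 .
\end{align}
All alphabets are finite, and entropies are in $q$-ary units.

User $k\in[1:K]$ has a message $W_k$, uniform over $\F_q^L$, and private randomness $Z_k$. These variables are all independent, and we write $W=W_{[1:K]}$. In the \emph{upload phase}, user $k$ sends a function $D_{k,n}$ of $(W_k,Z_k)$ to Server $n$, which stores $D_n=D_{[1:K],n}$. Privacy of the users against the servers requires
\begin{align}
I(D_{\cE};W)=0,\quad\forall\,\cE\subseteq[1:N],\ |\cE|=E.\label{P1}
\end{align}

In the \emph{computation phase}, the collector wants $W^{\f}=\sum_kf_kW_k$, where $\f\in\F_q^K$. It generates queries $Q^{\f}_{[1:N]}$ from $\f$ and private randomness $Z'$, independent of the users' variables. Server $n$ returns an answer $A_n^{\f}$, which is a function of $(Q_n^{\f},D_n)$. The collector then estimates $W^{\f}$, and $P_e$ is the largest error probability over $\f$. Privacy of the collector requires
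\begin{align}
Q^{\f}_{\cT}\sim Q^{\f'}_{\cT},\quad\forall\,\f,\f',\ \forall\,\cT\subseteq[1:N],\ |\cT|=T.\label{P2}
\end{align}
Since the queries are independent of the storage, (\ref{P2}) remains true when $W$ and the contents and answers of these servers are added to both sides. Privacy of the users against the collector requires
\begin{align}
I(W;A^{\f}_{[1:N]},Q^{\f}_{[1:N]},Z'\,|\,W^{\f})=0,\quad\forall\,\f.\label{P3}
\end{align}

The upload cost and the download cost of a scheme are
\begin{align}
\alpha=\frac1{KL}\sum_{n=1}^NH(D_n),\qquad \beta=\frac1L\max_{\f}\sum_{n=1}^NH(A_n^{\f}).
\end{align}
Thus $1/\beta$ is the rate of \cite{CLK}. As usual, the queries are not counted, because one query can serve many blocks of data. A pair $(\alpha,\beta)$ is \emph{achievable} if there is a sequence of schemes with $K\to\infty$ and $P_e\to0$ whose costs have upper limits at most $\alpha$ and $\beta$. The length $L$ may depend on $K$ in any way. We denote by $\beta_{\min}(\alpha)$ the infimum of the $\beta$ for which $(\alpha,\beta)$ is achievable.

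A scheme is \emph{linear} if the storage is an $\F_q$-linear function of the messages and of independent uniform noise symbols, and if, for each value of its query, the answer of a server is linear in its contents. The queries and the decoder of a linear scheme are arbitrary.

Our converses also hold in the less constrained \emph{retrieval model}. There, $D_{[1:N]}$ is any randomized function of all the messages that satisfies (\ref{P1}), only the unit vectors $\f$ are requested, and (\ref{P3}) is dropped. This is $E$-secure $T$-private information retrieval \cite{JSJ}. For $E=0$ and $T=1$, it is ordinary PIR with an unrestricted storage code.

\section{Main Result}
For $\lambda>1$, write $\lambda^*=\lambda/(\lambda-1)$, so that $1/\lambda+1/\lambda^*=1$. Define $\Lambda_2=\{2\}$, $\Lambda_3=\{3/2,2,3\}$, and for $M\ge4$,
\begin{align}
\Lambda_M=[\lambda_-,\lambda_+]\cup\{\nu_i,\nu_i^*:i\ge0\},\qquad\lambda_\pm=\frac{M\pm\sqrt{M^2-4M}}2,
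\end{align}
where
\begin{align}
\nu_0=M,\qquad\nu_1=M-1,\qquad\nu_{i+2}=M-\nu_i^*.
\end{align}
The map $\lambda\mapsto M-\lambda^*$ is increasing with fixed points $\lambda_\pm$, so the $\nu_i$ decrease to $\lambda_+$. Each $\Lambda_M$ is closed, is invariant under $\lambda\mapsto\lambda^*$, and contains the integers $2,\dots,M$.

For $\Lambda\subseteq(1,\infty)$, let $\cR(\Lambda)$ be the closed convex hull of all pairs $(u,d)$ such that $u\ge\lambda$ and $d\ge\lambda^*$ for some $\lambda\in\Lambda$.

\begin{Theo}\label{main}
Let $M=N-E-T+1\ge2$, and let $q$ be any prime power.
\begin{enumerate}
\item[(a)] Every achievable pair, even in the retrieval model, satisfies
\begin{align}
\frac1\alpha+\frac1\beta\le\frac MN,\qquad\min\{\alpha,\beta\}\ge\frac N{M-1}.\label{outer}
\end{align}
\item[(b)] If $T=1$, every pair in $\frac NM\cR(\Lambda_M)$ is achievable by linear zero-error schemes that satisfy (\ref{P1})--(\ref{P3}).
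\item[(c)] Every pair achievable by linear schemes, even in the retrieval model, lies in $\frac NM\cR(\Lambda_M)$.
\end{enumerate}
\end{Theo}

\begin{Cor}\label{cor}
Let $T=1$ and $M=N-E\ge2$. In both models,
\begin{align}
\beta_{\min}(\alpha)=\left(\frac{N-E}N-\frac1\alpha\right)^{-1}\quad\text{whenever }\frac{M\alpha}N\in\Lambda_M.\label{exact}
\end{align}
For $M\ge5$, this includes the whole interval
\begin{align}
\frac N2\left(1-\sqrt{1-\frac4M}\right)\le\alpha\le\frac N2\left(1+\sqrt{1-\frac4M}\right).
\end{align}
Moreover, if $(\alpha,\beta)$ is achievable, then $(1.03\alpha,1.03\beta)$ is achievable by linear schemes.
\end{Cor}

The three parts of Theorem \ref{main} are proved in Sections \ref{Con}, \ref{Ach} and \ref{Lin}, and the corollary in Section \ref{CorP}.

\begin{Remark}
At the optimal download $\beta=N/(N-E-1)$ of \cite{CLK}, the bound (\ref{outer}) gives $\alpha\ge N$. Hence the $N$-fold upload of that scheme is unavoidable. More generally, for every $T$, the retrieval schemes of \cite{JJ} have costs $(N/h,N/(M-h))$ with $h\in[1:M-1]$. These pairs lie on the boundary of (\ref{outer}), so they are Pareto optimal among all storage codes as $K\to\infty$.
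\end{Remark}

\begin{Remark}
Time sharing between those schemes is not optimal in general. For $N=4$ and $E=T=1$, they give $(4,2)$ and $(2,4)$, and using only three servers gives $(3,3)$. All mixtures of these have $\alpha+\beta=6$. By Theorem \ref{main}, the minimum of $\alpha+\beta$ is $16/3$, attained at $(8/3,8/3)$.
\end{Remark}

\begin{Remark}
The set $\Lambda_M$ is known in operator theory. Together with $0$ and $1$, it is the set of $\lambda$ for which $\lambda I$ is a sum of $M$ orthogonal projections on a Hilbert space \cite{KRS}. We prove the version over arbitrary fields that we need. Sun \cite{Sun} recently found a curve of a similar shape for distributed linear computation with generic linear sources, a problem without privacy constraints.
\end{Remark}

\section{Proof of Theorem \ref{main}: Converse for General Schemes}\label{Con}
Fix a scheme in the retrieval model with costs $(\alpha,\beta)$ and $P_e\le1/2$. Let $\epsilon=P_e+h_b(P_e)$, where $h_b$ is the binary entropy function. The randomness $Z'$ is independent of the messages and the storage, so when $W_k$ is requested, Fano's inequality gives
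\begin{align}
H(W_k|A_{[1:N]},Q_{[1:N]})\le\epsilon L.\label{fano}
\end{align}
Partition the servers into sets $\cE$, $\cT$ and $\cM$ of sizes $E$, $T-1$ and $M$. Unless stated otherwise, sums over $n$ in this section run over $\cM$. Put $X=D_{\cM}$ and
\begin{align}
u=\frac1{KL}\sum_nH(D_n),\qquad d=\frac1L\sum_nH(A_n|Q_n).
\end{align}
By (\ref{P2}), $d$ does not depend on the requested message. We also fix an integer $G\ge2$.

The first lemma reveals the storage in layers, starting with the most redundant one. We call a tuple $Y=(Y_n)_{n\in\cM}$ \emph{local} if each $Y_n$ is a function of $D_n$.

\begin{Lem}\label{layers}
There are $J<MG$, numbers $M\ge\lambda_1>\dots>\lambda_J\ge1$, and random variables $V_0=D_{\cE},V_1,\dots,V_J$ with the following properties. Each $V_j$ includes $V_{j-1}$ and is generated from $(X,V_{j-1})$ by a channel with fresh randomness. The last one, $V_J$, determines $X$. For every $j\in[1:J]$ and every local $Y$,
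\begin{align}
\sum_nI(V_j;D_n|V_{j-1})&\ge\left(\lambda_j-\tfrac1G\right)I(V_j;X|V_{j-1}),\label{L1}\\
\sum_nI(V_j;Y_n|V_{j-1})&\le\lambda_j\,I(V_j;Y|V_{j-1}).\label{L2}
\end{align}
\end{Lem}
\begin{IEEEproof}
Suppose that $V_{j-1}$ has been constructed and does not determine $X$. Let $\lambda_j$ be the least number such that
\begin{align}
\sum_nI(V;D_n|V_{j-1})\le\lambda_jI(V;X|V_{j-1})\label{BL}
\end{align}
for every finite-valued $V$ jointly distributed with $(X,V_{j-1})$. Clearly $\lambda_j\le M$, and the choice $V=X$ shows that $\lambda_j\ge1$. Choose a channel from $(X,V_{j-1})$ to $V$ that maximizes
\begin{align}
\sum_nI(V;D_n|V_{j-1})-\left(\lambda_j-\tfrac1G\right)I(V;X|V_{j-1}),\label{obj}
\end{align}
and set $V_j=(V_{j-1},V)$. Up to a constant, (\ref{obj}) is the average of a continuous function of the conditional law of $(X,V_{j-1})$ given $V$. By Carath\'eodory's theorem and compactness, the maximum is attained with a finite alphabet.

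A constant $V$ gives the value zero, so (\ref{L1}) holds. For any $V'$, the pair $(V,V')$ does no better than $V$ in (\ref{obj}). By the chain rule,
\begin{align*}
\sum_nI(V';D_n|V_j)\le\left(\lambda_j-\tfrac1G\right)I(V';X|V_j).
\end{align*}
Hence either $V_j$ determines $X$, or $\lambda_{j+1}\le\lambda_j-1/G$. The construction therefore stops after at most $(M-1)G+1<MG$ steps.

To prove (\ref{L2}), generate $V'$ from $(Y,V_{j-1})$ with fresh randomness, according to the conditional law of $V_j$ given $(Y,V_{j-1})$. Then
\begin{align*}
\sum_nI(V_j;Y_n|V_{j-1})\le\sum_nI(V';D_n|V_{j-1})\le\lambda_jI(V';X|V_{j-1})=\lambda_jI(V_j;Y|V_{j-1}),
\end{align*}
where the first step holds because $Y_n$ is a function of $D_n$, the second is (\ref{BL}), and the third holds because, given $V_{j-1}$, the variable $V'$ depends on $X$ only through $Y$.
\end{IEEEproof}

Let $c_j=I(V_j;X|V_0)/(KL)$, so that $c_0=0$. By (\ref{P1}) and the Markov chain $W-(X,V_0)-V_j$,
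\begin{align}
I(W;V_j)=I(W;V_j|V_0)\le c_jKL.\label{cj}
\end{align}

We next retrieve the \emph{same} message many times. Let $\theta$ be uniform on $[1:K]$, and let $\omega$ be the queries to $\cT$ in a request for $W_\theta$. By (\ref{P2}), $\omega$ is independent of $\theta$. We draw two families of queries.
\begin{itemize}
\item Given $(\theta,\omega)$, draw independent tuples $Q^1_{\cM},Q^2_{\cM},\dots$ from the conditional law of the queries to $\cM$. Denote the answers by $A^1_{\cM},A^2_{\cM},\dots$.
\item Given $\omega$, draw \emph{reference queries} $\tilde Q_n^1,\tilde Q_n^2,\dots$ for each $n\in\cM$ from the law of $Q_n$ given $\omega$, independently of each other, of $\theta$, and of the first family.
\end{itemize}
By (\ref{P2}), for each single $n$, the queries $Q_n^i$ and $\tilde Q_n^i$ are all i.i.d.\ given $\omega$. Only finitely many queries will be used. Let $\Omega$ consist of $\theta$, $\omega$ and all these queries. It is independent of $(W,D_{[1:N]},V_J)$.

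For an integer $m$, put $Y_n=(A_n^1,\dots,A_n^m)$ and
\begin{align}
\gamma_j=\frac1{mL}\Big(\sum_nH(Y_n|V_j,\Omega)-H(Y|V_j,\Omega)\Big).
\end{align}
The following lemma shows that whatever $V_j$ leaves unknown about a message must appear as correlation between the servers' answers.

\begin{Lem}\label{corr}
Let $K\ge G^{MG^2}$ and $\xi=\epsilon+(3\beta+1)/G$. There is an $m$ such that
\begin{align}
c_j+\gamma_j\ge1-\xi,\quad\forall j\in[0:J].
\end{align}
\end{Lem}
\begin{IEEEproof}
For $t\ge1$, let $S_t$ consist of the answers of $\cT$ to $\omega$ and the answers of each server in $\cM$ to its first $t$ reference queries. Then $H(S_t|\Omega)\le t\beta L$. Define
\begin{align*}
g_j(t)=\sum_nH(A_n^1|V_j,S_t,\Omega).
\end{align*}
Each $g_j$ is nonincreasing, and $0\le\sum_{j=0}^Jg_j(t)\le MG\beta L$. So there is an $i\in[0:MG^2-1]$ such that $t=G^i$ and $m=G^{i+1}$ satisfy
\begin{align}
g_j(t)-g_j(m)\le\beta L/G,\quad\forall j\in[0:J].\label{flat}
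\end{align}
Note that $t/K\le1/G$ and $1/m\le t/m=1/G$.

For the separate servers, we have
\begin{align}
\sum_nH(Y_n|V_j,\Omega)=\sum_n\sum_{l=1}^mH(A_n^l|A_n^1,\dots,A_n^{l-1},V_j,\Omega)\ge m\,g_j(m).\label{sep}
\end{align}
Indeed, a term does not change if we replace $Q_n^1,\dots,Q_n^{l-1},Q_n^l$ by $\tilde Q_n^1,\dots,\tilde Q_n^{l-1},Q_n^1$, and the answers to these reference queries are part of $S_m$.

The queries that define $S_t$ are independent of $\theta$. Together with (\ref{cj}), this gives
\begin{align}
H(W_\theta|V_j,S_t,\Omega)\ge\frac1KH(W|V_j,S_t,\Omega)\ge\left(1-c_j-\frac{t\beta}K\right)L.\label{unk}
\end{align}
Therefore,
\begin{align}
H(A^1_{\cM}|W_\theta,V_j,S_t,\Omega)&=H(A^1_{\cM}|V_j,S_t,\Omega)-I(W_\theta;A^1_{\cM}|V_j,S_t,\Omega)\nonumber\\
&\le g_j(t)-\left(1-c_j-\beta/G-\epsilon\right)L,\label{one}
\end{align}
where (\ref{one}) follows from (\ref{unk}) and (\ref{fano}), since $(A^1_{\cM},V_j,S_t,\Omega)$ determines the answers of $\cM\cup\cT$ and the entire contents of $\cE$. The same bound holds for every $A^l_{\cM}$. Paying for $W_\theta$ and $S_t$ only once, we obtain
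\begin{align}
H(Y|V_j,\Omega)\le L+t\beta L+m\,g_j(t)-m\left(1-c_j-\beta/G-\epsilon\right)L.\label{joint}
\end{align}
Subtract (\ref{joint}) from (\ref{sep}), divide by $mL$, and apply (\ref{flat}).
\end{IEEEproof}

The next lemma says that the scheme costs almost as much as a time sharing between its layers.

\begin{Lem}\label{weights}
Let $K\ge G^{MG^2}$ and $\xi<1$. There are weights $w_j\ge0$ with sum $1-\xi$, supported on the $j$ with $\lambda_j>1$, such that
\begin{align}
u+\frac1G\ge\sum_jw_j\lambda_j,\qquad d\ge\sum_jw_j\lambda_j^*.
\end{align}
\end{Lem}
\begin{IEEEproof}
Take $m$ from Lemma \ref{corr}, and let $s_j=\frac1{mL}\sum_nH(Y_n|V_j,\Omega)$. Then $d\ge s_0\ge\dots\ge s_J=0$, and $\gamma_J=0$. For each value of $\Omega$, the tuple $Y$ is local. Averaging (\ref{L2}) over $\Omega$ gives
\begin{align}
\gamma_{j-1}-\gamma_j\le b_j:=\left(1-\frac1{\lambda_j}\right)(s_{j-1}-s_j).
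\end{align}
By Lemma \ref{corr}, $c_j+\sum_{i>j}b_i\ge1-\xi$ for all $j\in[0:J]$. Define the weights by
\begin{align}
w_1+\dots+w_j=\max\Big\{0,\ 1-\xi-\sum_{i>j}b_i\Big\}.
\end{align}
The right side is at most $c_j$. It equals $0$ for $j=0$ and $1-\xi$ for $j=J$. Also $0\le w_j\le b_j$. Hence $w_j=0$ if $\lambda_j=1$, and $\sum_jw_j\lambda_j^*\le\sum_j(s_{j-1}-s_j)\le d$. Finally,
\begin{align}
u\ge\sum_j\left(\lambda_j-\tfrac1G\right)(c_j-c_{j-1})\ge\sum_j\left(\lambda_j-\tfrac1G\right)w_j,
\end{align}
where the first inequality follows by summing (\ref{L1}) over $j$. The second is summation by parts, because the coefficients are positive and decreasing, and $w_1+\dots+w_j\le c_j$.
\end{IEEEproof}

Now take a sequence of schemes achieving $(\alpha,\beta)$. Pass to a subsequence along which $(u,d)$ converges for every partition. Applying Lemma \ref{weights} with $K\to\infty$ and then $G\to\infty$, we see that each limit lies in $\cR((1,M])$. Each server belongs to $\cM$ in a fraction $M/N$ of the partitions. Averaging over the partitions gives
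\begin{align}
\frac MN(\alpha,\beta)\in\cR((1,M]).\label{hull}
\end{align}
The set of positive pairs with $1/u+1/d\le1$ and $d\ge M/(M-1)$ is closed and convex, so it contains $\cR((1,M])$. This proves (\ref{outer}), except for the lower bound on $\alpha$.

For that bound, partition the servers into sets $\cE$, $\cT'$ and $\cM'$ of sizes $E$, $T$ and $M-1$. By (\ref{P2}), the joint law of $W$ and $(D_{\cE\cup\cM'},A_{\cT'},Q_{\cT'})$ does not depend on the request. By (\ref{fano}), the latter tuple leaves at most $\epsilon L$ uncertainty about each $W_k$. Using (\ref{P1}), we get
\begin{align}
(1-\epsilon)KL\le\sum_{n\in\cM'}H(D_n)+\beta L.
\end{align}
Averaging over the partitions and letting $K\to\infty$ gives $(M-1)\alpha/N\ge1$. This completes the proof of part (a).

\section{Proof of Theorem \ref{main}: Achievability when $T=1$}\label{Ach}
In this section, $M=N-E$. A \emph{configuration} is a nonzero finite-dimensional vector space $U$ with subspaces $U_1,\dots,U_M$. Its \emph{slope} is $\lambda=\sum_n\dim U_n/\dim U$. It is \emph{semistable} if
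\begin{align}
\sum_n\dim(U_n\cap U')\le\lambda\dim U'\quad\text{for every subspace }U'\subseteq U.\label{ss}
\end{align}
If $\lambda>0$, then (\ref{ss}) with $U'=\sum_nU_n$ shows that the $U_n$ span $U$. So the slope of a semistable configuration lies in $\{0\}\cup[1,M]$.

We begin with two standard reflections \cite{BGP,KRS}.

\begin{Lem}\label{refl}
Over any field, if $\lambda$ is the slope of a semistable configuration, then so is $M-\lambda$. If also $\lambda>1$, then so are $M-\lambda^*$ and $\lambda^*$.
\end{Lem}
\begin{IEEEproof}
Consider the annihilators $U_n^\perp$ in the dual space of $U$. For every $U'\subseteq U$,
\begin{align*}
\sum_n\dim(U_n^\perp\cap U'^\perp)&=\sum_n\big(\dim U-\dim U'-\dim U_n+\dim(U_n\cap U')\big)\\
&\le(M-\lambda)\dim U'^\perp,
\end{align*}
with equality for $U'=0$. This proves the first claim.

For $\lambda>1$, let $P$ be the kernel of the sum map $\bigoplus_nU_n\to U$. It has dimension $(\lambda-1)\dim U$. Let $P_n\subseteq P$ consist of the vectors whose $n$-th component is zero. Given $P'\subseteq P$, let $U_n'$ be its projection to $U_n$, and put $U'=\sum_nU_n'$ and $s=\sum_n\dim U_n'$. By (\ref{ss}), $\dim P'\le s-\dim U'\le s/\lambda^*$. Hence
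\begin{align*}
\sum_n\dim(P_n\cap P')=M\dim P'-s\le(M-\lambda^*)\dim P'.
\end{align*}
Equality holds for $P'=P$, since $s\le\lambda\dim U=\lambda^*\dim P$. Thus $P$ is semistable of slope $M-\lambda^*$, and the first claim gives the slope $\lambda^*$.
\end{IEEEproof}

Let $\F$ be the algebraic closure of $\F_q$. The following lemma supplies one subspace for each of the $N$ servers. Its proof uses the usual dimension count for general representations \cite{Scho}.

\begin{Lem}\label{exist}
For every rational $\lambda\in\Lambda_M$, there are positive integers $r,p$ with $Mr/p=\lambda$ and $N$ subspaces of dimension $r$ in $\F^p$, any $M$ of which form a semistable configuration.
\end{Lem}
\begin{IEEEproof}
It suffices to find one semistable configuration of slope $\lambda$ whose subspaces have equal dimensions. Indeed, the tuples that violate (\ref{ss}) form a Zariski closed set, because Grassmannians are complete. Each $M$-subset of $[1:N]$ then imposes a nonempty open condition on the irreducible variety of $N$-tuples, and all these conditions can be met together.

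Suppose first that $M\ge4$ and $\lambda\in[\lambda_-,\lambda_+]$. Choose any $r,p$ with $Mr/p=\lambda$. Then $Mrp-Mr^2-p^2\ge0$. For a fixed $U'$ of dimension $p'$, the $r$-dimensional subspaces that meet $U'$ in dimension exactly $r_n$, if there are any, form a set of codimension $r_n(p-p'-r+r_n)$. The subspace $U'$ varies in a family of dimension $p'(p-p')$. Put $x=p'/p$ and $y=\sum_nr_n/(Mr)$. A violation of (\ref{ss}) means that $0<x<y\le1$. The tuples admitting a violation with these dimensions have codimension at least
\begin{align*}
\sum_nr_n(p-p'-r+r_n)-p'(p-p')&\ge Mrp\,y(1-x)-Mr^2y(1-y)-p^2x(1-x)\\
&>y(1-x)(Mrp-Mr^2-p^2)\ge0,
\end{align*}
where the first step uses $\sum_nr_n^2\ge Mr^2y^2$. There are finitely many choices of the dimensions, so a general tuple is semistable.

For the other values of $\lambda$, note that $U=\F$ carries semistable configurations of slopes $M$ and $M-1$. Lemma \ref{refl} produces all the remaining points of $\Lambda_M$ from these. To make the dimensions equal, take the direct sum of the $M$ cyclic shifts of the configuration. A direct sum of two semistable configurations of the same slope is semistable: apply (\ref{ss}) to the intersection of $U'$ with one summand and to its projection onto the other.
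\end{IEEEproof}

Fix such subspaces, and write them as the column spaces of $p\times r$ matrices $B_1,\dots,B_N$. Put $h=Mr-p>0$. We use the following known result on noncommutative rank \cite{IQS,DM}.
\begin{quote}
Let $\mathcal B$ be a linear space of square matrices over an algebraically closed field $\F$. Suppose that $\dim\sum_{B\in\mathcal B}BX\ge\dim X$ for every subspace $X$. Then $\mathcal B\otimes\F^{t\times t}$ contains an invertible matrix for some $t\ge1$.
\end{quote}

\begin{Lem}\label{blow}
There are $t\ge1$ and matrices $F_1,\dots,F_N\in\F^{pt\times ht}$ with the following property. For every $\cE$ of size $E$ and every $\Gamma\in\F^{p\times ht}$, the system
\begin{align}
\sum_{n=1}^NB_nX_n=0,\qquad\sum_{n=1}^NB_nX_nF_n=\Gamma\label{sys}
\end{align}
in the unknowns $X_n\in\F^{r\times pt}$ has a solution with $X_n=0$ for all $n\in\cE$.
\end{Lem}
\begin{IEEEproof}
Fix $\cE$, and let $n$ run over its complement. The space $C=\{(x_n):\sum_nB_nx_n=0\}$ has dimension $h$. Define $\pi_n:C\to\F^p$ by $\pi_n(x)=B_nx_n$. For $C'\subseteq C$, put $U'=\sum_n\pi_nC'$. The $B_n$ are injective, so $C'$ embeds in the kernel of the surjection $\bigoplus_n\pi_nC'\to U'$. By (\ref{ss}),
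\begin{align}
\dim C'\le(\lambda-1)\dim U'=\frac hp\dim U'.\label{exp}
\end{align}

Let $\mathcal B$ be spanned by the maps $\pi_n\otimes\phi:C\otimes\F^p\to\F^p\otimes\F^h$, where $\phi:\F^p\to\F^h$ is any linear map. Both spaces have dimension $ph$. Given a subspace $X$, let $C'$ be minimal with $X\subseteq C'\otimes\F^p$. Using the $\phi$ of rank one, we see that the images of $X$ span $U'\otimes\F^h$. By (\ref{exp}), this space has dimension at least $p\dim C'\ge\dim X$.

The quoted result now gives $t$ and matrices $F_n$ such that $(X_n)\mapsto\sum_nB_nX_nF_n$ is a bijection from $C\otimes\F^{pt}$ to $\F^{p\times ht}$. Every multiple of $t$ also works, by taking direct sums, so one $t$ serves all $\cE$. For each $\cE$, the determinant of this map is then a nonzero polynomial in the entries of $F_1,\dots,F_N$. Since $\F$ is infinite, these polynomials have a common non-root.
\end{IEEEproof}

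The entries of the $B_n$ and $F_n$ lie in a finite extension $\F'$ of $\F_q$, and Lemma \ref{blow} remains true over $\F'$. By grouping symbols, we regard each message $W_k$ as a $p\times ht$ matrix over $\F'$.

In the upload phase, user $k$ chooses $(X_{k,1},\dots,X_{k,N})$ uniformly among all solutions of (\ref{sys}) over $\F'$ with $\Gamma=W_k$, and sends $X_{k,n}$ to Server $n$. User $1$ also independently chooses $r\times ht$ matrices $R_1,\dots,R_N$, uniformly subject to $\sum_nB_nR_n=0$, and sends $R_n$ to Server $n$.

In the computation phase, the collector draws independent uniform $pt\times ht$ matrices $Z_1',\dots,Z_K'$. The queries and the answers are
\begin{align}
Q_n^{\f}=(Z_k'+f_kF_n)_{k\in[1:K]},\qquad A_n^{\f}=\sum_{k=1}^KX_{k,n}(Z_k'+f_kF_n)+R_n.
\end{align}

We now check the constraints. The collector decodes without error, since (\ref{sys}) gives
\begin{align}
\sum_nB_nA_n^{\f}=\sum_k\Big(\sum_nB_nX_{k,n}\Big)Z_k'+\sum_kf_k\sum_nB_nX_{k,n}F_n=W^{\f}.\label{dec}
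\end{align}
By Lemma \ref{blow}, the solution sets of (\ref{sys}) for any two values of $W_k$ differ by a translation that vanishes on $\cE$. Hence the shares in $\cE$ have the same law for all values of $W_k$. The users act independently, so (\ref{P1}) holds. Each query is uniform whatever $\f$ is, so (\ref{P2}) holds. Given $W$, $Z'$ and all the $X_{k,n}$, the masks $R_n$ make the answers uniform on the set of tuples with $\sum_nB_nA_n=W^{\f}$. So (\ref{P3}) holds.

The scheme is linear over $\F_q$. Counting symbols, we get
\begin{align}
\beta\le\frac{Nr\cdot ht}{p\cdot ht}=\frac NM\lambda,\qquad\alpha\le\frac{Nr\cdot pt}{p\cdot ht}+\frac{Nr}{Kp}=\frac NM\lambda^*+\frac{N\lambda}{MK}.
\end{align}
Thus $\frac NM(\lambda^*,\lambda)$ is achievable for every rational $\lambda\in\Lambda_M$. These $\lambda$ are dense in $\Lambda_M$, and $\Lambda_M$ is invariant under $\lambda\mapsto\lambda^*$. Running independent schemes on separate parts of the messages gives rational convex combinations, and letting the scheme vary with $K$ gives their limits. This proves part (b).

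\section{Proof of Theorem \ref{main}: Converse for Linear Schemes}\label{Lin}
For a linear scheme, the layers of Section \ref{Con} can be taken to be subspaces. The following lemma restricts their redundancies.

\begin{Lem}\label{gap}
Over any field, a semistable configuration of slope $\lambda>1$ has $\lambda\in\Lambda_M$.
\end{Lem}
\begin{IEEEproof}
By Lemma \ref{refl}, we may replace $\lambda$ by $\lambda^*$, so assume that $2\le\lambda\le M$. No semistable slope lies in $(M-1,M)$, since $M-\lambda$ would lie in $(0,1)$. This settles $M\le3$.

For $M\ge4$, we must also exclude $(\nu_{i+1},\nu_i)$ for every $i\ge1$. If $\lambda$ lies in this interval, then $M-\lambda>1$, and $(M-\lambda)^*$ is a semistable slope by Lemma \ref{refl}. For $i=1$, it exceeds $M$, which is impossible. For $i\ge2$, it lies in $(\nu_{i-1},\nu_{i-2})$, which is excluded by induction.
\end{IEEEproof}

Identify each linear function of the messages and the noise with the space of linear forms that it reveals. Entropy is then dimension. Conditioning on $V_{j-1}$ means passing to the quotient by $V_{j-1}$, which we denote by a bar, and mutual information is the dimension of an intersection.

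Repeat the construction of Lemma \ref{layers}, allowing only subspaces $V$ of $X=\sum_{n\in\cM}D_n$ in (\ref{BL}) and (\ref{obj}). There are finitely many of them. The proofs of (\ref{L1}) and of the bound on $J$ are unchanged, and now
\begin{align}
\lambda_j=\max_{0\ne U\subseteq\bar X}\frac{\sum_n\dim(\bar D_n\cap U)}{\dim U}.\label{maxslope}
\end{align}
A maximizing $U$, with the subspaces $\bar D_n\cap U$, is semistable. By Lemma \ref{gap}, $\lambda_j\in\Lambda_M\cup\{1\}$.

Let $Y$ be local and linear, and put $U=\bar Y\cap\bar V_j$. Then $\bar Y_n\cap\bar V_j\subseteq\bar D_n\cap U$, so (\ref{maxslope}) gives
\begin{align}
\sum_n\dim(\bar Y_n\cap\bar V_j)\le\lambda_j\dim(\bar Y\cap\bar V_j).
\end{align}
This is (\ref{L2}) for linear $Y$. We used (\ref{L2}) only for answers to fixed queries, and these are linear here. Hence Lemmas \ref{corr} and \ref{weights} hold for the new layers, and the argument that led to (\ref{hull}) gives $\frac MN(\alpha,\beta)\in\cR(\Lambda_M)$. This proves part (c).

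\section{Proof of Corollary \ref{cor}}\label{CorP}
Equation (\ref{exact}) follows directly from parts (a) and (b). For the last claim, let $(\alpha,\beta)$ be achievable. By (\ref{outer}), the pair $\frac MN(\alpha,\beta)$ dominates $(\lambda,\lambda^*)$, where $\lambda=\min\{M\alpha/N,M\}\in[M^*,M]$. If $\lambda\in\Lambda_M$, we are done.

Otherwise, $\lambda$ lies between two consecutive points $1+\tau_1<1+\tau_2$ of $\Lambda_M$. By the symmetry between the two coordinates, we may assume that $\tau_1\ge1$. Also $\tau_2\le\tau_1+1$, since $\Lambda_M$ contains $2,\dots,M$. Put $\mu=\tau_1\tau_2$. The chord joining the two corresponding points of $\cR(\Lambda_M)$ lies on the line $u+\mu d=(1+\tau_1)(1+\tau_2)$, whereas $\lambda+\mu\lambda^*\ge(1+\sqrt\mu)^2$. So $(\lambda,\lambda^*)$ reaches the chord after scaling by at most
\begin{align*}
\frac{(1+\tau_1)(1+\tau_2)}{(1+\sqrt{\tau_1\tau_2})^2}=1+\tan^2\big(\arctan\sqrt{\tau_2}-\arctan\sqrt{\tau_1}\big)\le1+(\sqrt2-1)^4<1.03,
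\end{align*}
where the first inequality holds because $\arctan\sqrt\tau$ is increasing and concave, so that the worst case is $(\tau_1,\tau_2)=(1,2)$. Part (b) completes the proof.

\section{Conclusion}
As the number of users grows, every one-round scheme for private data collection or retrieval with $N>E+T$ obeys $1/\alpha+1/\beta\le(N-E-T+1)/N$. For $T=1$, the bound is attained whenever $(N-E)\alpha/N\in\Lambda_{N-E}$, which includes a whole interval for $N-E\ge5$. Time sharing between these points gives the exact region of linear schemes. Two questions remain open. For $T=1$, we do not know whether nonlinear schemes can beat time sharing in the gaps of $\Lambda_{N-E}$, although they cannot reduce both costs by a factor of $1.03$. For $T\ge2$, we have not determined the tradeoff between the points of \cite{JJ}.

\end{document}
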